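# How the storage order limits single-pass and multi-pass singular value approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Bai proposed two single-pass randomized QLP algorithms whose relative singular value errors are bounded by multiples of $\epsilon$ and $\epsilon^2$, where $\epsilon=\sigma_{k+1}/\sigma_k$. We determine how far these exponents can be improved, for every order in which the entries of an $n\times n$ matrix may be stored. The order is known in advance and is the same in each pass, and the rank $k$ and the number $p$ of passes are fixed. Error bounds may carry a factor polynomial in $n$. Memory is counted in bits, on integer matrices with polynomially bounded entries.

Let $w$ be the largest number of entries that, at one moment, have been read while both their row and their column are unfinished. In one pass, every exponent above 1 requires $\Omega(w\log n)$ bits for $k=2$, and a new QLP algorithm attains exponent 2 with $O((w+nk)\log n)$ bits. With $p$ passes, $o(n^2\log n)$ bits and $k\ge3$, the best exponent is an integer that we describe combinatorially. It always lies between $2p-1$ and $4p-2$, and row-major storage attains the upper value.

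## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. Fix a target rank $k$ with $\sigma_k>0$, and put $\epsilon=\sigma_{k+1}/\sigma_k$. Randomized low-rank methods typically return estimates that satisfy, with high probability,

$$|\hat\sigma_j-\sigma_j|\le D\,\epsilon^{\gamma}\sigma_j,\qquad j=1,\dots,k, \tag{1.1}$$

where $D$ is polynomial in $n$. We call $\gamma$ the *exponent* of the method.

Building on Stewart's QLP decomposition [15], Ren and Bai [14] gave two algorithms that compute $A\approx QLP^T$ with $L$ lower triangular. SPRQLP uses the sketches $A\Omega_1$ and $\Omega_2A$, and its values $\sigma_j(L)$ have exponent 1 [14, Theorem 4.2]. SORQLP uses $A\Omega$ and $(A\Omega)^TA$, and has exponent 2 [14, Theorem 4.6].

The sketches of SPRQLP can be accumulated in any order. The second sketch of SORQLP is quadratic in $A$. It can be accumulated in one pass when $A$ is read by rows, as Yu et al. [16] observed. But matrices are also stored by panels, by tiles and in recursive layouts. We ask which layouts allow the accuracy of SORQLP, and whether any layout allows more.

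The answers involve the *front width* $w(\pi)$ of a layout $\pi$ and the *valley length* $q_p$ of a sequence of layouts. These and the computational model are defined in Section 2.1.

**Theorem 1.1.** *Let $\pi$ be any layout, and consider integer matrices with entries bounded by $n^b$, where $b$ is fixed.*

1. *A single-pass QLP algorithm has exponent 2, with $D=O(n^2)$, and uses $O((w(\pi)+nk)\log n)$ bits.*
2. *Fix $\gamma>1$ and $a\ge0$, and let $b$ be large enough in terms of them. Every single-pass algorithm for $k=2$ with exponent $\gamma$ and $D=n^a$ uses $\Omega(w(\pi)\log n)$ bits.*

**Theorem 1.2.** *Fix $k\ge3$, $p\ge1$ and a sequence of layouts. Exponent $\gamma$ is attainable in $p$ passes with $o(n^2\log n)$ bits, in the sense of Definition 2.1, if and only if $\gamma\le q_p$. Moreover,*
$$2p-1\le q_p\le 4p-2 .$$

Within this memory, the exponent of SPRQLP is therefore optimal for one pass exactly when $w(\pi)$ is not $o(n^2)$. The exponent of SORQLP cannot be improved in one pass on any layout. The hard matrices have $\epsilon$ polynomially small in $n$, so the results concern the order of convergence as the gap widens.

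To our knowledge, earlier lower bounds treat either particular layouts or the worst layout. Clarkson and Woodruff [3] study Frobenius-norm approximation in row order and in column order. Braverman et al. [2] compare row-order and entrywise streams for Schatten norms. Closest to our question is a theorem of Price and Xun [13, Theorem 1.4] on single-pass row streams. If $R=\sigma_1^2/\sigma_2^2$ and $n>\mathrm{poly}(R)$, then finding the leading singular vector to squared sine $1/(CR^2)$ takes $n^2/(CR^3)$ bits. On the algorithmic side, Bjarkason [1] treats any number of passes, and Lazzarino, Al Daas and Nakatsukasa [11] compare ways of extracting singular values from sketches.

We use several known ideas. Our single-pass algorithm computes exactly the two-sided compression that the single-pass scheme of [6, Section 5.5] approximates; see also [8]. The word "front" comes from frontal solvers [7], and our multi-pass schedule resembles a matrix powers kernel [4]. The single-pass lower bound is an indexing reduction, as in [3]. The multi-pass lower bound follows the pattern of pointer chasing [12]. An entropy induction for chains of matrices over $\mathbb F_2$ appears, in a different model, in [10].

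Section 2 collects definitions and lemmas. Section 3 gives the algorithms and their memory costs, and Section 4 proves the lower bounds. Section 5 works out several layouts, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm and $X^\dagger$ for the Moore–Penrose inverse. A *line* is a row or a column, and $xy$ is the position where the lines $x$ and $y$ cross. The symmetric matrix
$$J(A)=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$$
is indexed by the $2n$ lines and has eigenvalues $\pm\sigma_j$.

### 2.1 Layouts and the computational model

A *layout* is a bijection $\pi$ from the positions to $\{1,\dots,n^2\}$. A $p$-pass algorithm reads the entries $p$ times in this order. It *uses $s$ bits* if it has at most $2^s$ states between consecutive reads. Computation, random bits, the current time and all data that depend only on $\pi$ are free.

**Definition 2.1.** An algorithm *has exponent $\gamma>0$ with factor $D\ge1$* on a class of matrices if (1.1) holds with probability at least $0.9$ for each matrix in the class with $\sigma_k>0$ and $D\epsilon^\gamma\le1$.

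For a sequence of layouts $(\pi_n)$, exponent $\gamma$ is *attainable in $p$ passes* if there is an $a$ with the following property. For every fixed $b$, there are $p$-pass algorithms that use $o(n^2\log n)$ bits and have exponent $\gamma$ with factor $n^a$ on integer matrices with entries bounded by $n^b$.

Since $\epsilon\le1$, an algorithm with exponent $\gamma$ also has every smaller exponent.

**Definition 2.2.** The *front* at a given moment of the first pass consists of the positions already read whose row and column both contain unread positions. Its largest size is the *front width* $w(\pi)$.

For an integer $T$, divide a pass into $T$ *blocks* by setting
$$t(xy)=\lceil T\pi(xy)/n^2\rceil,\qquad t(x)=\max_y t(xy).$$
Each block has at most $n^2/T+1$ positions. A *walk of length $q$* is a sequence $x_0,\dots,x_q$ of lines, alternately rows and columns. Its *profile* is
$$t_0=t(x_0),\qquad t_h=t(x_{h-1}x_h)\quad(1\le h\le q),\qquad t_{q+1}=t(x_q).$$
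A *descent* is a strict decrease between consecutive terms, and an *ascent* is a strict increase.

**Definition 2.3.** A walk, or its profile, is a *$p$-valley with bottom $c\in\{1,\dots,q\}$* if $t_0,\dots,t_c$ has at least $p$ descents and $t_c,\dots,t_{q+1}$ has at least $p$ ascents. The *valley length* $q_p$ of $(\pi_n)$ is the least $q$ such that, for some fixed $T$, the number of $p$-valleys of length $q$ is not $o(n^{q+1})$.

We divide the $p$ passes into *steps* $1,\dots,pT$. Block $t$ is read at the steps congruent to $t$ modulo $T$. The *arrival times* of a profile are
$$\alpha_h=t_h+T\cdot(\text{number of descents in }t_0,\dots,t_h). \tag{2.1}$$
Thus $\alpha_h$ is the least integer $\ge\alpha_{h-1}$ that is congruent to $t_h$. In particular $\alpha_h-T<\alpha_{h-1}$. Also, $\alpha_h>pT$ exactly when $t_0,\dots,t_h$ has at least $p$ descents.

### 2.2 Test matrices and moments

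Let $[U_1\ U_2]$ be an orthogonal matrix of order $N$. For a matrix $G$ with $N$ rows, put
$$\chi(G)=\|U_2^TG\|\,\|(U_1^TG)^\dagger\|$$
if $U_1^TG$ has full row rank, and $\chi(G)=\infty$ otherwise.

**Lemma 2.1.** *For $l\le N$ there is a random integer $N\times l$ matrix $G$, with entries bounded by $N^{O(1)}$, such that for each fixed $U_1$ with $l$ columns, $\chi(G)=O(N)$ with probability at least $0.95$.*

*Proof.* For an absolute constant $C\ge1$, a standard Gaussian matrix $G_0$ satisfies $\|G_0\|\le C\sqrt N$ and $\sigma_{\min}(U_1^TG_0)\ge1/(C\sqrt l)$ with probability at least $0.95$ [6, Section 10 and Appendix A]. Take $G=0$ if the first inequality fails. Otherwise round $CN^2G_0$ entrywise. Rounding has norm at most $N/2$, so on the good event $\|G\|\le2C^2N^{5/2}$ and $\sigma_{\min}(U_1^TG)\ge N^{3/2}/2$. ∎

**Lemma 2.2.** *Let $U_1$ consist of eigenvectors of $J=J(A)$ for $\pm\sigma_1,\dots,\pm\sigma_k$. Let $G\in\mathbb R^{2n\times2k}$ and $M_h=G^TJ^hG$. Suppose that $\eta=\chi(G)^2\epsilon^q\le1/(20k)$. Then $M_q$ is invertible, and the $k$ largest real parts $\hat\sigma_1\ge\dots\ge\hat\sigma_k$ of the eigenvalues of $M_q^{-1}M_{q+1}$ satisfy $|\hat\sigma_j-\sigma_j|\le20k\eta\,\sigma_j$.*

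*Proof.* Let $\Lambda=U_1^TJU_1=\operatorname{diag}(\lambda_i)$ and $S=\operatorname{sign}(\Lambda)^q$. Congruence by $(U_1^TG)^{-1}|\Lambda|^{-q/2}$ turns $M_{q+1}-zM_q$ into
$$S(\Lambda-zI)+\Delta_1-z\Delta_0,\qquad\|\Delta_0\|\le\eta,\quad\|\Delta_1\|\le\eta\sigma_k .$$
The matrix $S+\Delta_0$ is invertible. Each eigenvalue $z$ satisfies $|z-\lambda_i|\le\eta(|z|+\sigma_k)$ for some $i$, and hence $|z-\lambda_i|\le4\eta|\lambda_i|$.

The same inclusion holds as $\Delta_0,\Delta_1$ are scaled to zero. So each connected component of the union of these discs contains as many eigenvalues as centres. The centres are real, so distinct components have disjoint real projections. A component with positive centres has at most $k$ discs. The ratio of two real parts in it is at most $((1+4\eta)/(1-4\eta))^k\le1+20k\eta$. ∎

### 2.3 An entropy inequality

Let $\mathbb F$ be a finite field, and measure entropy $\mathrm H$ to base $|\mathbb F|$. Suppose that $X\in\mathbb F^I$, where the index set $I$ is determined by a random variable $\Theta$. The *deficiency* of $X$ is
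$$\operatorname{def}(X\mid\Theta)=\mathbb E|I|-\mathrm H(X\mid\Theta).$$
It is nonnegative, and further conditioning cannot decrease it.

**Lemma 2.3.** *Let $\Theta$ determine a set $\Gamma\subseteq V\times V'$ with $|V'|\le n'$, and a set $S\subseteq V$. Suppose that each $y\in V'$ has at least $2d$ $\Gamma$-neighbours in $S$, where $d\ge1$ is an integer. Let $E\in\mathbb F^\Gamma$, viewed as a matrix that vanishes outside $\Gamma$, and $z\in\mathbb F^V$ be independent given $\Theta$. Then*
$$\operatorname{def}(z^TE\mid\Theta,z)\le\frac{\operatorname{def}(E\mid\Theta)+n'\bigl(1+\operatorname{def}(z|_S\mid\Theta)\bigr)}{d}.$$

*Proof.* By averaging, we may fix $\Theta$. Let $\Delta=\operatorname{def}(z|_S)$, and let $\Gamma(y)$ be the set of neighbours of $y$. Consider a subspace $U\subseteq\mathbb F^{\Gamma(y)}$ of dimension less than $d$. The event $z|_{\Gamma(y)}\in U$ confines $z|_S$ to a subspace of codimension at least $d$. If this event has probability $\rho$, then $\mathrm H(z|_S)\le1+|S|-\rho d$. Hence $\rho\le(1+\Delta)/d$.

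Take independent copies $z^1,\dots,z^d$ of $z$, independent of $E$. By the last bound, their restrictions to $\Gamma(y)$ have expected rank at least $d-1-\Delta$. The rank of the linear map $E\mapsto((z^i)^TE)_{i\le d}$ is the sum of these ranks over $y$. The image of $E$ under a fixed linear map has entropy at least the rank minus $\operatorname{def}(E)$. Therefore
$$d\,\mathrm H(z^TE\mid z)\ge\mathrm H\bigl(((z^i)^TE)_{i\le d}\mid z^1,\dots,z^d\bigr)\ge|V'|(d-1-\Delta)-\operatorname{def}(E).\qquad∎$$

## 3 Algorithms for an arbitrary layout

### 3.1 Frontal single-pass QLP decomposition

Let $Y=A\Omega$ and $Z=A^T\Psi$. Then
$$Y^TAZ=\sum_{i,j}a_{ij}\,Y(i,:)^TZ(j,:).$$
An entry can be discarded as soon as either of its two vector factors is final, because the other factor can be applied after the pass.

> **Algorithm 1 (frontal QLP).**
>
> **Input:** $A$ in layout $\pi$, and test matrices $\Omega,\Psi\in\mathbb R^{n\times l}$ with $l\ge k$.
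> **Output:** $Q,L,P$ with $A\approx QLP^T$.
>
> 1. Set $Y=Z=Y'=Z'=0\in\mathbb R^{n\times l}$.
> 2. On reading $a_{ij}$, hold it in memory and do the following.
>    - Add $a_{ij}\Omega(j,:)$ to $Y(i,:)$, and add $a_{ij}\Psi(i,:)$ to $Z(j,:)$.
>    - If row $i$ is finished, then for each held $a_{ih}$, add $a_{ih}Y(i,:)$ to $Z'(h,:)$ and release $a_{ih}$.
>    - If column $j$ is finished, then for each held $a_{hj}$, add $a_{hj}Z(j,:)$ to $Y'(h,:)$ and release $a_{hj}$.
> 3. Compute orthonormal bases $V$ of $\operatorname{range}(Y)$ and $W$ of $\operatorname{range}(Z)$.
> 4. Set $B=(Y^TV)^\dagger\,(Z'^TZ+Y^TY')\,(W^TZ)^\dagger$.
> 5. Compute a QLP decomposition $B=\hat QL\hat P^T$, and set $Q=V\hat Q$, $P=W\hat P$.

Between reads, the held entries are exactly the front. The pass therefore stores at most $w(\pi)+6nl$ numbers, and it takes $O(n^2l)$ arithmetic operations.

**Theorem 3.1.** *Let $\chi=\max\{\chi(\Omega),\chi(\Psi)\}<\infty$, taken with respect to the leading $k$ right and left singular vectors of $A$, respectively. In exact arithmetic, Algorithm 1 satisfies*
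$$\sigma_j\ge\sigma_j(L)\ge\sigma_j\Bigl(1-2\chi^2\frac{\sigma_{k+1}^2}{\sigma_j^2}\Bigr)\quad(j\le k),\qquad\|A-QLP^T\|\le2\sqrt{1+\chi^2}\,\sigma_{k+1}.$$

*Proof.* Each entry is released exactly once, so $Z'^TZ+Y^TY'=Y^TAZ$. Both $V^TY$ and $W^TZ$ have full row rank. Hence $B=V^TAW$, and $\sigma_j(L)=\sigma_j(B)\le\sigma_j$.

Work in the singular vector bases, so that $A=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of order $k$. Split $\Omega$ conformally into $\hat\Omega_1,\hat\Omega_2$. Then
$$Y\hat\Omega_1^\dagger\Sigma_1^{-1}=\begin{bmatrix}I\\ \Sigma_2\hat\Omega_2\hat\Omega_1^\dagger\Sigma_1^{-1}\end{bmatrix}.$$
Let $X$ consist of the first $j$ columns of this matrix, and define $X'$ from $Z$ in the same way. Put $\theta=\chi^2\sigma_{k+1}^2/\sigma_j^2$. The lower blocks of $X$ and $X'$ have norm at most $\sqrt\theta$. Thus $\|X\|\|X'\|\le1+\theta$ and $\sigma_j(X^TAX')\ge\sigma_j(1-\theta)$. Since $X^TAX'=(V^TX)^TB(W^TX')$, we obtain
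$$\sigma_j(B)\ge\sigma_j\frac{1-\theta}{1+\theta}\ge\sigma_j(1-2\theta).$$

Finally, $A-VBW^T=(I-VV^T)A+VV^TA(I-WW^T)$. By [6, Theorem 9.1],
$$\|(I-VV^T)A\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\hat\Omega_2\hat\Omega_1^\dagger\|^2,$$
and the same bound applies to $A^T$ and $\Psi$. ∎

For Gaussian test matrices, $\chi\le\mathcal C_\Delta$ with probability at least $1-2\Delta$, where $\mathcal C_\Delta$ is Gu's constant [5] used in [14, Theorem 4.6]. For the test matrices of Lemma 2.1 with $l=k$, all numbers stored during the pass are integers of $O(\log n)$ bits. This proves part 1 of Theorem 1.1.

### 3.2 Several passes

**Theorem 3.2.** *For every sequence of layouts and all fixed $k,p\ge1$, exponent $q_p$ is attainable in $p$ passes.*

*Proof.* Put $r=q_p+1$, which is finite by Theorem 4.3 below, and $J=J(A)$. Let $G$ be the $2n\times2k$ matrix of Lemma 2.1. By Lemma 2.2, it suffices to compute $G^TJ^hG$ for $h\le r$.

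For each fixed $T$ and all large $n$, we do this while storing $O(n^2/T)$ integers of $O(\log n)$ bits, with constants independent of $T$. Letting $T$ grow slowly with $n$ then proves the theorem. During each step, the current block is held in a buffer.

*Step 1: a schedule.* Let $d=\lceil n/T\rceil$. Let $\operatorname{next}(xy,\tau)$ be the least integer $\ge\tau$ congruent to $t(xy)$ modulo $T$. Define $\tau_1(y)=t(y)$ and
$$\tau_{h+1}(y)=\max\bigl\{t(y),\ \text{the $d$th largest of the $n$ values }\operatorname{next}(xy,\tau_h(x))\bigr\}.$$
Call a line $x$ *exceptional* if, for some $h\le r$, $\tau_h(x)$ exceeds the $d$th largest value of $\tau_h$ on the lines of the same type. Otherwise call it *regular*. There are at most $2rd$ exceptional lines. Since $\operatorname{next}(xy,\tau)\ge\tau$,
$$\tau_h(x)\le\tau_{h+1}(y)\qquad\text{for regular $x$, every $y$ crossing $x$, and $h\le r$.} \tag{3.1}$$

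Call a position $xy$ *late* if, in one of its two orientations, $\operatorname{next}(xy,\tau_h(x))>\tau_{h+1}(y)$ for some $h<r$. There are at most $2rnd$ late positions. Call $xy$ *stuck* if
$$\operatorname{next}(xy,\tau_i(x))>pT\quad\text{and}\quad\operatorname{next}(xy,\tau_j(y))>pT$$
for some $i,j\ge1$ with $i+j<r$. Entries at late or stuck positions are *kept* permanently from their first reading.

*Step 2: few positions are stuck.* For each $y$ and $h$, construct a random walk ending at $y$ as follows. If $\tau_h(y)=t(y)$, take the walk of length zero. Otherwise choose uniformly among $d$ lines $x$ with $\operatorname{next}(xy,\tau_{h-1}(x))\ge\tau_h(y)$, construct the walk for $(x,h-1)$, and append $y$.

The result has some length $m\le h-1$, and by induction its arrival time $\alpha_m$ is at least $\tau_h(y)$. Any given walk of length $m$ occurs with probability at most $d^{-m}$.

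For a stuck position $xy$, join independent walks for $(x,i)$ and $(y,j)$ by the edge $xy$. By (2.1), this gives a $p$-valley of length at most $r-2$ whose bottom is at $xy$. A given valley of length $m$ with a given bottom occurs with probability at most $d^{1-m}$. If $\nu_m$ is the number of $p$-valleys of length $m$, the number of stuck positions is therefore at most
$$\sum_{m<q_p}m\,\nu_m\,d^{1-m}=o(n^2).$$
For large $n$ this is less than $d^2$.

*Step 3: propagation.* Let $\Pi$ be the coordinate projection onto the regular lines, and let $I_e$ consist of the unit vectors of the exceptional lines. Put $X_0=[G\ \ I_e]$ and $X_h=\Pi JX_{h-1}$. For regular $y$, the corresponding row is
$$X_h(y)=\sum_xJ_{xy}X_{h-1}(x).$$
Add each term as soon as both factors are available, treating the levels $h$ in increasing order within a step.

We claim that $X_h(y)$ is final by step $\tau_h(y)$ whenever $\tau_h(y)\le pT$. This is clear for $h=1$. For $h\ge2$, only regular $x$ contribute. If $xy$ is not late, its term is added by step $\operatorname{next}(xy,\tau_{h-1}(x))\le\tau_h(y)$. If it is late, its entry is kept from step $t(xy)\le\tau_h(y)$ on, and (3.1) applies.

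Call every pair $(x,y)$ *usable at level 1*. For $h\ge2$ and regular $x$, call $(x,y)$ *usable at level $h$* if $\tau_{h-1}(x)\le pT$ and either $xy$ is kept or $\operatorname{next}(xy,\tau_{h-1}(x))\le pT$. For a usable pair, $J_{xy}X_{h-1}(x)$ can be formed at a step known in advance.

*Step 4: meeting in the middle.* For $m\le r$, the matrix
$$C_m=X_0^TJ(\Pi J)^{m-1}X_0$$
is a sum over walks $x_0,\dots,x_m$ whose interior lines are regular. Call the $h$th edge *forward* if $(x_{h-1},x_h)$ is usable at level $h$. Call it *backward* if $(x_h,x_{h-1})$ is usable at level $m+1-h$.

The forward edges form a nonempty initial segment. Indeed, if edge $h+1$ is forward, then $\tau_h(x_h)\le pT$. By (3.1) and the definition of late positions, edge $h$ is forward too.

Every edge is forward or backward. This is clear for the first and last edges, and for edges that are not stuck. An interior stuck edge is kept, so it could fail only if both $\tau_{h-1}(x_{h-1})$ and $\tau_{m-h}(x_h)$ exceeded $pT$. By regularity, $d$ rows and $d$ columns would then satisfy the same inequalities. That would give $d^2$ stuck positions, contrary to Step 2.

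Splitting each walk after its last forward edge gives
$$C_m=\sum_{c=1}^m\sum_yF_c(y)^TB_c(y),\qquad F_c(y)=\sum_{x:\ (x,y)\text{ usable at level }c}J_{xy}X_{c-1}(x).$$
Here $B_m=X_0$. For $c<m$, we set $B_c(y)=0$ if $y$ is exceptional, and otherwise
$$B_c(y)=\sum_{z:\ (y,z)\text{ not usable at level }c+1}J_{zy}X_{m-c-1}(z).$$
Every nonzero term of $B_c(y)$ comes from a backward edge. So all these sums can be accumulated during the $p$ passes.

Inserting $I=\Pi+I_eI_e^T$ between consecutive factors $J$ expresses $G^TJ^hG$ through blocks of $C_1,\dots,C_h$. We have stored one block, $O(rnd)$ kept entries, and $O(r^2)$ arrays of size at most $2n\times(2k+2rd)$. This is the claimed memory. ∎

## 4 Lower bounds

### 4.1 A single pass

**Theorem 4.1.** *Let $1<\gamma\le2$ and $D\ge1$. Let $m\ge2$ and $K$ be positive integers with $K^{\gamma-1}\ge100D(nm)^\gamma$. Suppose that a single-pass algorithm for $k=2$ has exponent $\gamma$ with factor $D$ on integer matrices with entries bounded by $K$. Then it uses at least*
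$$w(\pi)\,(0.8\log_2m-2)$$
*bits.*

*Proof.* Stop at a moment when the front has size $w(\pi)$. Let $E$ have independent uniform entries from $\{0,\dots,m-1\}$ on the front, and zeros elsewhere. Put $\eta=nm$. Then $\|E\|\le\eta$ and $K\ge100\eta^2$.

Fix $(i,j)$ in the front, and choose unread positions $(i,j')$ and $(i',j)$. From the current state, the run can be completed for either of the matrices
$$A^\pm=E+KS^\pm,\qquad S^\pm=e_ie_{j'}^T\pm e_{i'}e_j^T .$$
The top eigenvalue $1$ of $J(S^\pm)$ is double, and its other eigenvalues are nonpositive. On the top eigenspace, $J(E)$ compresses to
$$\frac{E_{ij}\pm E_{i'j'}}2\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
Let $\lambda^\pm=|E_{ij}\pm E_{i'j'}|/2$. A unit vector at distance $\rho$ from that eigenspace has Rayleigh quotient at most $K(1-\rho^2)+\lambda^\pm+2\eta\rho+\eta\rho^2$ for $J(A^\pm)$. Hence
$$0\le\sigma_1(A^\pm)-K-\lambda^\pm\le\frac{\eta^2}{K-\eta}\le0.02 .$$
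Also $\epsilon\le2\eta/K$ and $\sigma_1(A^\pm)\le2K$, so $D\epsilon^\gamma\sigma_1(A^\pm)\le0.08$. A successful run thus gives $2\lambda^\pm$ by rounding $2(\hat\sigma_1-K)$.

Both completions succeed with probability at least $0.8$, and they then determine the unordered pair $\{E_{ij},E_{i'j'}\}$. Given the state and the random bits, $E_{ij}$ therefore has entropy at most $2+0.2\log_2m$ bits. Summing over the front and comparing with the entropy $w(\pi)\log_2m$ of $E$ proves the bound. ∎

Taking $m=n$ and replacing $\gamma$ by $\min\{\gamma,2\}$ gives part 2 of Theorem 1.1.

### 4.2 A communication problem for matrix chains

Fix $p,T,r$ and $\kappa>0$. Fix a $p$-valley $t_0,\dots,t_{r+1}$ with terms in $\{1,\dots,T\}$, in which $t_1,\dots,t_r$ are distinct. Let $V_0,\dots,V_r$ be sets of size at most $n$. Let the sets $\Gamma_h\subseteq V_{h-1}\times V_h$ form a layered graph with at least $\kappa n^{r+1}$ paths $x_0,\dots,x_r$, where $x_h\in V_h$. Let $\mathbb F$ be a prime field with $n\le|\mathbb F|\le2n$.

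The inputs are $u\in V_0$, $v\in V_r$ and matrices $E_h\in\mathbb F^{\Gamma_h}$. The values $u$ and $v$ are announced at the start of steps $t_0$ and $t_{r+1}$, respectively. At each step $\tau\le pT$, one message is announced. It may depend on public random bits, on earlier announcements, and on $E_h$ if $\tau\equiv t_h\pmod T$.

**Lemma 4.1.** *If the messages have $o(n^2\log n)$ bits, then for large $n$ the value $f=(E_1\cdots E_r)_{uv}$ cannot be recovered from the announcements with probability at least $0.8$ for every input.*

*Proof.* Let the inputs be independent and uniform. Let $\Theta_\tau$ consist of the random bits and all announcements through step $\tau$. Each announcement depends on earlier ones and on at most one input. This has two consequences.

- Given $\Theta_\tau$, the inputs remain independent.
- The conditional law of $E_h$ changes only at steps congruent to $t_h$.

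The messages have $o(n^2)$ field symbols in total. We shall find a set of *good* pairs $(u,v)$, of probability bounded below, such that
$$\mathrm H(f\mid\Theta_{pT},\ (u,v)\text{ good})=1-o(1). \tag{4.1}$$
Recovery with probability $0.8$ would bound this entropy by $0.2+o(1)$, by Fano's inequality.

If $r=1$, then $p=1$ and $t_1<\min\{t_0,t_2\}$. Call the pairs in $\Gamma_1$ good. The pair $(u,v)$ is independent of $(E_1,\Theta_{t_1})$. The average deficiency of an entry of $E_1$ is at most $\operatorname{def}(E_1\mid\Theta_{t_1})/|\Gamma_1|=o(1)$, which gives (4.1).

Now let $r\ge2$. Reversing the chain if necessary, we may assume that the bottom satisfies $c<r$.

*Step 1: good pairs.* Put $\beta=\kappa/(2r+2)$. Let $S_1$ be the set of neighbours of $u$. For $h\ge2$, let $S_h\subseteq V_h$ consist of the vertices with at least $\beta n$ neighbours in $S_{h-1}$. Define $S'_{r-1},S'_{r-2},\dots$ from $v$ in the same way. Call $(u,v)$ good if $|S_c\cap S'_c|\ge\beta n$.

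At most $\beta n^{r+1}$ paths first leave the sets $S_h$ of their starting vertex at a given layer, because the preceding vertex then has fewer than $\beta n$ choices. The same holds backwards. Of the paths with $x_c\in S_c\cap S'_c$, at most $\beta n^{r+1}$ have ends that are not good. So at least $\kappa n^{r+1}/2$ paths have good ends, and there are at least $\kappa n^2/2$ good pairs.

*Step 2: a vector is nearly uniform before it arrives.* Put $z_h^T=e_u^TE_1\cdots E_h$. We claim that for $\tau\le pT$ with $\tau<\alpha_h$,
$$\operatorname{def}\bigl(z_h|_{S_h}\ \big|\ \Theta_\tau,\ \text{all inputs except }E_h,\ z_h|_{V_h\setminus S_h}\bigr)=o(n). \tag{4.2}$$
Let $\tau'$ be the last step up to $\tau$ congruent to $t_h$, or $0$ if there is none. Then $\tau'<\alpha_{h-1}$. The law of $E_h$ given $\Theta_\tau$ and the other inputs equals its law given $\Theta_{\tau'}$.

For $h=1$, $u$ is independent of $(E_1,\Theta_{\tau'})$, and $z_1$ vanishes outside $S_1$. By subadditivity over the rows of $E_1$, the left side of (4.2) is at most $\operatorname{def}(E_1\mid\Theta_{\tau'})/|V_0|$. This is $o(n)$, since $|V_0|\ge\kappa n$.

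For $h\ge2$, let $\Theta$ consist of $\Theta_{\tau'}$, $u$ and the columns of $E_h$ outside $S_h$. Given $\Theta$, the remaining columns have deficiency $o(n^2)$ and are independent of $z_{h-1}$. By induction, $z_{h-1}|_{S_{h-1}}$ has deficiency $o(n)$ given $\Theta$. Lemma 2.3 with $d=\lfloor\beta n/2\rfloor$ gives
$$\operatorname{def}(z_h|_{S_h}\mid\Theta,z_{h-1})=o(n).$$
This conditioning determines $z_h$ outside $S_h$. Adding $\Theta_\tau$ and the other inputs does not change the conditional law of $E_h$. This proves (4.2).

*Step 3: the bottom of the valley.* Put $z'=E_{c+1}\cdots E_re_v$, so that $f=z_c^Tz'$. The last message that uses $E_c$ directly is sent at step $\tau=t_c+(p-1)T$.

Let $\alpha'_h$ denote the arrival times computed from the right end of the profile. The valley condition gives $\tau<\alpha_c$ and $\tau\le\alpha'_c-T<\alpha'_{c+1}$. Set
$$\Theta=(\Theta_\tau,u,v,E_1,\dots,E_{c-1},z_c|_{V_c\setminus S_c}).$$
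Given $\Theta$, the vectors $z_c$ and $z'$ are independent. By (4.2) and its mirror image, both $z_c|_{S_c}$ and $z'|_{S'_c}$ have deficiency $o(n)$. These bounds persist when we condition on $(u,v)$ being good, an event that is determined by $\Theta$ and has probability at least $\kappa/2$.

Apply Lemma 2.3 to the one-column matrix $z_c|_{S_c}$ and the vector $z'$, with $S=S'_c$, $n'=1$ and the same $d$. It gives
$$\mathrm H(f\mid\Theta,z',\ (u,v)\text{ good})=1-o(1).$$
Conditioning also on $E_{c+1},\dots,E_r$ leaves this entropy unchanged and determines $\Theta_{pT}$. This proves (4.1). ∎

### 4.3 Several passes

**Theorem 4.2.** *For every sequence of layouts and all fixed $k\ge3$ and $p\ge1$, no exponent $\gamma>q_p$ is attainable in $p$ passes.*

*Proof.* Put $q=q_p$, and suppose that some $\gamma>q$ is attainable with factor $n^a$. For some $T$ and infinitely many $n$, there are $\Omega(n^{q+1})$ $p$-valleys of length $q$. We consider only these $n$.

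*Step 1: a layered graph.* Replacing $T$ by a multiple preserves all descents and ascents. The number of walks with $t_h=t_{h'}$ for some $h,h'\in\{1,\dots,q\}$ with $|h-h'|\ge2$ is $O(n^{q-1}(n^2/T+1))$. We take $T$ large and discard these walks. By the pigeonhole principle, $\Omega(n^{q+1})$ of the remaining valleys have the same profile and start with the same type of line.

Let $\ell(x)$ be the line that crosses $x$ at its last position. Discard the $O(n^q)$ walks that repeat a line or contain $\ell(x_0)$ or $\ell(x_q)$. Assign the lines independently and uniformly to classes $V_0,\dots,V_q,V_*$. For some assignment, $\Omega(n^{q+1})$ valleys have $x_h\in V_h$ for all $h$ and $\ell(x_0),\ell(x_q)\in V_*$.

At a further loss of $O(n^q)$ walks, move four rows and four columns into $V_*$, and remove $k$ rows and $k$ columns from $V_0\cup V_1$ as *spare* lines. Then shrink each $V_h$ to the lines that occur in surviving valleys. Put
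$$\Gamma_h=\{(x,y)\in V_{h-1}\times V_h:\ t(xy)=t_h\}.$$

Whenever $t_h=t_{h-1}$ with $2\le h\le q$, intersect $\Gamma_h$ with an independent uniformly random perfect matching of rows and columns. Each path survives each matching with probability $1/n$. Let $r$ be the number of sets $\Gamma_h$ not treated in this way. For some choice of matchings, $\Omega(n^{r+1})$ paths remain.

For each treated $h$, fix $E_h$ to be the $0$–$1$ matrix of $\Gamma_h$, and delete from $\Gamma_{h-1}$ the edges that end at unmatched vertices. Then $E_{h-1}E_h$ is just $E_{h-1}$ with its columns relabelled. So computing $f=(E_1\cdots E_q)_{uv}$ modulo $|\mathbb F|$ is an instance of the problem in Section 4.2. Its profile is ours with the treated terms deleted, and it is still a $p$-valley.

*Step 2: the matrices.* Represent field elements by the integers $0,\dots,|\mathbb F|-1$, and regard $f$ as an integer. Let $N^\pm$ carry $\pm E_1,E_2,\dots,E_q$ on $\Gamma_1,\dots,\Gamma_q$, and zeros elsewhere.

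Let $S$ have ones at all crossings of two lines of $V_*$ and at the positions $u\ell(u)$ and $v\ell(v)$. This matrix has rank 2 or 3. Its nonzero singular values are at most $n$, and their product is at least $1$ by the Cauchy–Binet formula. So they are all at least $n^{-2}$. Add $k-2$ or $k-3$ ones on disjoint pairs of spare lines, so that $S$ has rank $k$. Put
$$A^\pm=KS+N^\pm,\qquad K=n^b,$$
where $b$ is a large integer. Since $\|N^\pm\|\le2n^2$, we have $\epsilon\le4n^4/K$ and $\sigma_1(A^\pm)\le2nK$. A successful run therefore finds $\sigma_1(A^\pm)$ with error
$$O(n^{a+4\gamma+1}K^{1-\gamma}). \tag{4.3}$$

*Step 3: reading off the product.* The largest eigenvalue $\mu$ of $J(S)$ lies in $[4,n]$, and the others are at most $2$. Let $\phi$ be its nonnegative unit eigenvector. It is supported on $V_*\cup\{u,v\}$, which induces a connected graph of diameter at most $4$. Neighbours satisfy $\phi(x)\ge\phi(y)/\mu$, so $\phi(u),\phi(v)\ge n^{-5}$.

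Let $R(z)=(zI-J(S))^{-1}$, which has norm $1$ on the circle $|z-\mu|=1$. The argument principle, applied to $\det(I-J(N^\pm)R(z)/K)$, gives the standard expansion [9, Section II.2]
$$\sigma_1(A^\pm)=K\mu+\sum_{j\ge1}\frac{K^{1-j}}{j}\,\frac1{2\pi i}\oint_{|z-\mu|=1}\operatorname{tr}\bigl[(J(N^\pm)R(z))^j\bigr]\,dz .$$

On $V_0\cup\dots\cup V_q$, the matrix $R(z)$ is diagonal apart from the entries $R_{uv}=R_{vu}$. Its diagonal entries there equal $1/z$, except at $u$ and $v$. A term of the $j$th trace thus corresponds to a closed route with $j$ edges of the layered graph and some jumps between $u$ and $v$.

A closed route crosses every cut an even number of times. So, for each $h$, the number of its edges in $\Gamma_h$ has the same parity as its number of jumps. A term that changes sign with $E_1$ must therefore use every $\Gamma_h$, which forces $j\ge q$.

For $j=q$, these terms are the paths from $u$ to $v$ closed by one jump, each counted $2q$ times. Their sum is $\pm2q\,f\,z^{1-q}R_{uv}(z)$. Taking the residue at $\mu$ and bounding the terms with $j>q$, we get
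$$\sigma_1(A^+)-\sigma_1(A^-)=4\phi(u)\phi(v)(K\mu)^{1-q}f+O(n^{2q+3}K^{-q}). \tag{4.4}$$
The coefficient of $f$ is determined by $u$ and $v$, and it is at least $n^{-q-9}K^{1-q}$. Recall that $\gamma>q$ and that $a$ does not depend on $b$. For large $b$, both (4.3) and the remainder in (4.4) are $o(n^{-q-9}K^{1-q})$. Two successful runs then determine $f$ exactly.

*Step 4: the protocol.* Run the algorithm four times in parallel, for both signs and both possible numbers of spare ones. At each step, announce the four states. The positions that depend on $u$ lie in block $t_0$, those that depend on $v$ lie in block $t_{q+1}$, and $\Gamma_h$ lies in block $t_h$. So this is a protocol of the form in Section 4.2, with messages of $o(n^2\log n)$ bits.

At the end, $u$ and $v$ show which two runs have $\operatorname{rank}S=k$. These runs give $f$ with probability at least $0.8$, contradicting Lemma 4.1. ∎

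### 4.4 A bound for all layouts

**Theorem 4.3.** *Every sequence of layouts satisfies $2p-1\le q_p\le4p-2$.*

*Proof.* The profile of a walk of length $q$ has $q+1$ consecutive comparisons, and a $p$-valley needs at least $2p$. This gives the first inequality.

For the second, put $\kappa=(p+1)^{-2}$ and $\delta=\kappa/16$, and fix $T>4/\kappa^2$. For lines $y,y'$ of the same type, write $y\to y'$ if $t(yx)>t(y'x)$ for at least $\delta n$ crossing lines $x$. Call $y,y'$ *twins* if neither $y\to y'$ nor $y'\to y$. Twins satisfy $t(yx)=t(y'x)$ for all but at most $2\delta n$ lines $x$.

Suppose that some row has a set $R$ of at least $\kappa n$ twins, and that some column has a set $C$ of at least $\kappa n$ twins. Choose $y,y'\in R$ and $x,x'\in C$ independently and uniformly. Each equality in
$$t(yx)=t(y'x)=t(y'x')$$
fails with probability at most $4\delta/\kappa=1/4$. So two independent positions of $R\times C$ lie in the same block with probability at least $1/2$. Some block then has at least $\kappa^2n^2/2$ positions, which is impossible for large $n$.

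By symmetry, we may thus assume that every row has fewer than $\kappa n$ twins. With probability at least $1/2$, a random sequence of $p+1$ rows has no twin pair. Every tournament has a Hamiltonian path, so such rows can be ordered as $y_0\to\dots\to y_p$. This yields $\Omega(n^{2p+1})$ walks $y_0,x_1,y_1,\dots,x_p,y_p$ with $t(y_{i-1}x_i)>t(x_iy_i)$ for all $i$.

Delete $y_0$. Since $t(x_1)\ge t(y_0x_1)$, we obtain $\Omega(n^{2p})$ walks of length $2p-1$ for which $t_0,\dots,t_{2p-1}$ has at least $p$ descents. By the Cauchy–Schwarz inequality, $\Omega(n^{4p-1})$ ordered pairs of them end in the same row. Joining the first walk to the reverse of the second gives a $p$-valley of length $4p-2$. ∎

Theorems 3.2, 4.2 and 4.3 together prove Theorem 1.2.

## 5 Examples

We now compute the optimal exponents of several layouts. Lines are identified with their indices.

**Example 5.1 (panels).** Fix $g\ge1$, and let $g$ divide $n$. Split the columns into $g$ panels of equal width, and read the panels in turn, each by rows. The case $g=1$ is row-major storage. Then
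$$q_p=2p-1+\Bigl\lfloor\frac{p-1}{2g-1}\Bigr\rfloor+\Bigl\lfloor\frac{p}{2g-1}\Bigr\rfloor .$$

To see this, read both halves of a valley outwards from its bottom and count increases. One half starts along a column and the other along a row. A move along a column keeps the panel. A move along a row can increase the block only by increasing the panel, except in $O(gT)$ rows, which affect only $O(n^q)$ walks. So among any $g$ successive row moves, at least one gives no increase.

With $s$ comparisons, the two kinds of half therefore have at most $s-\lfloor s/(2g)\rfloor$ and $s-\lfloor(s+1)/(2g)\rfloor$ increases. A positive fraction of all walks attain both bounds: start in the first panel, visit the panels cyclically, and move down $\Omega(n)$ rows along each column. The least values of $s$ that give $p$ increases are $p+\lfloor(p-1)/(2g-1)\rfloor$ and $p+\lfloor p/(2g-1)\rfloor$. Their sum is $q_p+1$.

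**Example 5.2 (Crout order).** Sort the positions $(i,j)$ by $\min\{i,j\}$. Then $w(\pi)\le2n$, so Algorithm 1 stores $O(nl)$ numbers. Holding each entry until its row is finished, as the row-wise implementation of SORQLP does, would take about $n^2/4$ numbers.

Here $q_p=2p$. The bottom position of a $p$-valley of length $2p-1$ lies in the front at the end of its block, and there are only $O(Tn)$ such positions. On the other hand, the walks with $x_0>\dots>x_p<\dots<x_{2p}$ and gaps $\Omega(n)$ are $p$-valleys when $T$ is large.

**Example 5.3 (Morton order).** Let $n$ be a power of two, and read the four quadrants recursively in Z order. After the first quadrant, the front has size $n^2/4$.

For $T=4^j$, the blocks are the aligned tiles of side $n/2^j$, and their numbers increase along rows and columns. So $t_{h+1}-t_h$ has the sign of $x_{h+1}-x_{h-1}$ whenever these indices lie in different dyadic intervals of that length. Here we set $x_{-1}=x_{q+1}=n$. Well-separated indices with $n>x_0>\dots>x_p$ and $x_{p-1}<x_{p+1}<\dots<x_{2p-1}<n$ give $p$-valleys. Hence $q_p=2p-1$.

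**Table 1.** Front widths and optimal exponents for fixed $k\ge3$ and $o(n^2\log n)$ bits.

| Layout | $w(\pi)$ | $q_1$ | $q_2$ | $q_3$ | $q_4$ | $\lim q_p/p$ |
|---|---|---|---|---|---|---|
| Row-major | $n-1$ | 2 | 6 | 10 | 14 | 4 |
| Two panels | $\sim n^2/2$ | 1 | 3 | 6 | 9 | $8/3$ |
| Crout | $\le2n$ | 2 | 4 | 6 | 8 | 2 |
| Morton | $\ge n^2/4$ | 1 | 3 | 5 | 7 | 2 |

Panels give the infinitely many rates $2+2/(2g-1)$ per pass. The ranking of two layouts can also depend on the number of passes. Crout order is better than two panels for $p\le2$ and worse for $p\ge4$.

## 6 Conclusions

In the model of Section 2.1, the cost of second-order accuracy in one pass is governed by the front width. For $k=2$, our upper and lower bounds agree up to a constant factor and an additive $O(n\log n)$ bits. For fixed $k\ge3$ and $o(n^2\log n)$ bits, the valley length is the exact exponent for every fixed number of passes, and no layout is better than row-major storage. In particular, the exponent 2 of SORQLP is the single-pass limit.

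We have not analysed rounding errors, and the multi-pass algorithm serves mainly to show that the lower bound is exact. The corresponding classification for several passes with nearly linear memory remains open.
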